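\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\GREEDY}{\mathrm{GREEDY}}

\title{Unbalanced allocations in random order\\ are competitive for every concave cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ balls may use at most $d$ of $n$ bins and is placed in the fullest of its options, with ties broken at random. Redlich proposed this rule as a way to exploit bulk discounts, and studied it for uniformly random option sets. We allow arbitrary option sets and assume only that the balls arrive in random order. If every bin charges the same nondecreasing concave function of its load, we prove that the expected cost is at most $d+O(e^{-cd^{1/4}})$ times the offline optimum, for an absolute constant $c>0$. The rule never sees the cost function. The leading term is optimal: for a fixed charge per nonempty bin, no online algorithm has ratio below $d$. We also find the rule's ratio for each individual cost up to an absolute constant factor, and show that a different way of breaking ties gives ratio $O(\log mn)$ for option sets of any size. In worst-case order, no algorithm that ignores the cost function has a bounded ratio, even when $d=2$.
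\end{abstract}

\section{Introduction}

Suppose a firm places a stream of orders, each of which can be filled by only a few suppliers. Every supplier gives the same volume discount, but the discount schedule will not be known until the end of the year. An obvious policy is to send each order to the eligible supplier that has had the most business so far.

This policy is the unbalanced allocation algorithm GREEDY of Redlich \cite{redlich}, who gave buy-at-bulk pricing as a reason to study it. Her analysis describes the loads when the options are uniformly random. It leaves open whether the allocation is actually cheap. There is reason for doubt, because the rule reinforces its own early accidents. A supplier who could fill every order may be shut out for good by many small suppliers who happened to start first.

We show that when the orders arrive in random order, these accidents cost little more than any online algorithm must pay in the worst case. For arbitrary option sets of size at most $d$, and any nondecreasing concave cost shared by the bins,
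\[
\E[\text{cost of GREEDY}]\le \bigl(d+O(e^{-cd^{1/4}})\bigr)\cdot(\text{cost of the best allocation}).
\]
This is Theorem \ref{main}. The constants are absolute. They are also large, so for small $d$ the content of the bound is that the ratio does not depend on the instance or the cost. The factor $d$ is unavoidable for a fixed charge per nonempty bin, even for an algorithm designed for that cost.

In the same setting we determine GREEDY's ratio for each cost up to a constant factor. For example, it is $\Theta(d^{1-p})$ for the cost $x^p$ with $0<p\le1$. We also show that with probability $0.99$ a single run is within $O(d)$ of optimal for all concave costs at once.

These results come from a principle that holds for option sets of any size: in random order, the cost of a fullest-bin allocation is controlled by the growth of the number of \emph{nonempty} bins. Keeping that number small is the online set cover problem. So in random order, online allocation for an unknown concave cost is no harder than online set cover, up to a constant factor. The proofs use exponential supermartingales, an entropy bound, and a differential inequality.

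Section 2 gives definitions and reviews earlier work. Section 3 bounds the number of balls outside the fullest bins, and Section 4 turns this into bounds on cost. Section 5 shows that the factor $d$ is needed and that worst-case order cannot be allowed. Section 6 lists some open questions.

\section{Definitions and background}

There are $m\ge1$ balls and $n$ bins. An \emph{instance} gives each ball a nonempty \emph{option set} of bins, and different balls may have the same set. The instance has \emph{rank} at most $d$ if every option set has at most $d$ elements. An \emph{allocation} puts each ball in one of its options. A ball \emph{meets} a set of bins if one of its options lies in the set, and \emph{misses} the set otherwise. Logarithms are natural. The constants $c,K,K_1,K_2,\dots$, and those implicit in asymptotic notation, are positive and absolute.

\begin{definition}
A \emph{cost} is a nondecreasing concave function $f$ on the nonnegative integers with $f(0)=0<f(1)$, extended to $[0,\infty)$ by linear interpolation. An allocation with loads $w_1,\dots,w_n$ costs $\sum_i f(w_i)$. The least cost of an allocation is $\OPT_f$.
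\end{definition}

The basic costs are $\min\{x,k\}$ for integers $k\ge1$, and we write $\OPT_k$ for their optima. Thus $\OPT_1$ is the least number of bins that can hold all the balls. As is standard (see e.g.\ \cite{ge}), every cost has the form
\begin{equation}\label{decomp}
f(x)=c_\infty x+\sum_{k\ge1}c_k\min\{x,k\},\qquad c_\infty,c_k\ge0 .
\end{equation}
Here $c_k=2f(k)-f(k-1)-f(k+1)$, and $c_\infty$ is the limiting slope of $f$.

\begin{definition}
A \emph{fullest-bin rule} is an online algorithm that always places a ball in an option of greatest current load. It may break ties using the sequence of balls seen so far and private randomness. $\GREEDY$ is the fullest-bin rule that breaks ties uniformly at random.
\end{definition}

Unless we say otherwise, the instance is fixed and its balls arrive in uniformly random order. By conditioning, this covers option sets drawn independently from any distribution, including the uniform model of \cite{redlich}. The \emph{competitive ratio} of an algorithm for $f$, on a class of instances, is the supremum of its expected cost divided by $\OPT_f$.

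Some assumption on the order is needed for GREEDY. Give each of the bins $u_1,\dots,u_r$ one ball with no other option. Then, for each $i$, send $r$ balls with options $\{u_i,v\}$. Bin $v$ stays empty, and for the cost $\min\{x,r\}$ GREEDY pays $r^2$ while the optimum is at most $2r$.

The opposite rule, which picks the emptiest option, was analyzed by Azar, Broder, Karlin and Upfal \cite{azar}. For recent work on balancing with general option sets, see \cite{bansal,huang}. That rule is not robust to the choice of instance. Bansal, Prabhu, Singla and Sundaram \cite{bansal} give independent, identically distributed pairs of options on which its maximum load is $\Omega(\log n/\log\log n)$, while the expected optimum is $O(\log\log n)$.

For the cost $\min\{x,1\}$ our problem is online set cover. In this case GREEDY is Pitt's algorithm \cite{pitt}, which has ratio $d$ in any order. Gupta, Kehne and Levin \cite{gkl} achieve ratio $O(\log mn)$ in random order with no bound on the rank. For a general cost that is \emph{known in advance}, the submodular covering algorithm of Koufogiannakis and Young \cite{ky} has ratio $d$ in any order. Guarantees for all concave costs at once have been studied in network design, offline by Goel and Estrin \cite{ge} and Goel and Post \cite{gp}, and online, with a polylogarithmic ratio, by Gupta, Ravi, Talwar and Umboh \cite{grtu}. For the present problem we know of no earlier proof that an online algorithm can ignore $f$ and still have a ratio depending only on $d$.

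It is convenient to work in continuous time. Give the balls independent uniform arrival times in $[0,1]$, which the algorithm does not see. A ball that has not yet arrived then arrives at rate $1/(1-t)$. Martingales refer to the history of arrivals and of the algorithm's random choices. Let $b_i(t)$ be the load of bin $i$ at time $t$, and say that a bin is \emph{opened} when it receives its first ball. We write
\begin{itemize}
\item $N(t)$ for the number of nonempty bins, and $\nu(t)=\E N(t)$;
\item $X_k(t)=\sum_i\min\{b_i(t),k\}$, so that $X_1=N$;
\item $G_s(t)$ for the number of balls outside the $s$ fullest bins (zero if $s\ge n$).
\end{itemize}
For all $s$ and $k$,
\begin{equation}\label{split}
X_k(t)\le ks+G_s(t).
\end{equation}

\section{Loads outside the fullest bins}

In this section we bound $G_s$ for any fullest-bin rule on any instance. The rank plays no role.

The starting point is an observation from \cite[Section 4]{redlich}. Let $T$ be a set of $s$ fullest bins. A ball that meets $T$ goes either into $T$ or into a bin tied with the least full bin of $T$. In both cases the sum of the $s$ largest loads goes up by one. Hence \emph{$G_s$ can increase only when the arriving ball misses $T$.}

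Every past ball that misses $T$ lies outside $T$, so there are at most $G_s(t)$ such balls. If $T$ were independent of the past, new balls missing $T$ would arrive at rate at most about $G_s(t)/t$, and $G_s(t)/t$ would not grow. The difficulty is that $T$ was selected by those same past balls, and a union bound over sets of bins would lose a factor depending on $n$. We avoid this loss by naming the bins in the order in which they are opened.

We need two lemmas.

\begin{lemma}\label{concave}
Under any fullest-bin rule, $\E X_k(t)$ is a concave function of $t$ for every $k$. In particular, $\nu$ is concave.
\end{lemma}

\begin{proof}
A ball increases $X_k$ exactly when it misses the set of bins of load at least $k$. Let $p_j$ be the probability that the $j$th ball does so. Given the first $j-1$ placements, the $j$th and $(j+1)$st balls have the same distribution. The set of bins of load at least $k$ only grows, so $p_{j+1}\le p_j$. The derivative of $\E X_k(t)$ is $m\,\E p_{1+\mathrm{Bin}(m-1,t)}$, which is therefore nonincreasing in $t$.
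\end{proof}

Give the $j$th bin to be opened the \emph{label} $j$. For a finite set $I$ of positive integers, let $B_I(t)$ be the set of bins opened by time $t$ whose labels lie in $I$. This set grows with $t$. Let $R_I(t)$ be the number of balls that have not arrived by time $t$ and miss $B_I(t)$. Let $Y_I(t_0,t)$ be the number of balls that arrive during $(t_0,t]$ and miss $B_I$ as it stands just before their arrival.

Suppose that $T$ is a set of bins that are nonempty at time $t$, and that $I$ is its set of labels. A ball counted by $Y_I$ can enter a bin of $T$ only by opening it. Therefore
\begin{equation}\label{Ybound}
Y_I(t_0,t)\le \#\{\text{balls outside $T$ at time $t$}\}+\#\{\text{bins of $T$ opened after $t_0$}\}.
\end{equation}

\begin{lemma}\label{super}
Fix $I$, $0\le t_0<1$ and $0<z\le 1/2$, and put $\theta(t)=1+z(t-t_0)/(1-t)$. Then
\[
M_{I,z}(t_0,t)=(1-z)^{Y_I(t_0,t)}\,\theta(t)^{R_I(t)},\qquad t_0\le t<1,
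\]
is a supermartingale with initial value $1$.
\end{lemma}

\begin{proof}
When one of the $R_I$ balls arrives, $Y_I$ rises by one and $R_I$ falls by at least one. Since $\theta\ge1$, this multiplies $M$ by at most $(1-z)/\theta$. Any other arrival leaves $Y_I$ unchanged and cannot increase $R_I$. So the drift of $M$ is at most
\[
\frac{MR_I}{\theta}\left(\theta'-\frac{\theta-(1-z)}{1-t}\right).
\]
Both terms in the parentheses equal $z(1-t_0)/(1-t)^2$, so the drift is nonpositive. Since $M$ is bounded on compact subintervals of $[t_0,1)$, it is a supermartingale.
\end{proof}

The following form of a bound on $M$ will be useful. Let $t>t_0$, and suppose $R,Y,\xi\ge0$ are numbers with $(1-z)^Y\theta(t)^R\le e^{\xi}$. We have $-\log(1-z)\le z+z^2$, and $1/\log(1+y)\le 1/y+1/2$ for $y>0$. Hence
\begin{equation}\label{rate}
\frac{R}{1-t}\le\left(\frac1{z(t-t_0)}+\frac1{2(1-t)}\right)\bigl((z+z^2)Y+\xi\bigr).
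\end{equation}

We can now prove the central estimate. It says that if bins are being opened slowly just before time $t_1$, then much later there are still few balls outside the $N(t_1)$ fullest bins.

\begin{theorem}\label{tail}
Let $0<\delta\le e^{-2}$ and $\ell=\log(1/\delta)$. Let $0\le t_0<t_1\le1-\delta$ with $t_1\ge1/m$. Under any fullest-bin rule,
\[
\E\,G_{N(t_1)}(1-\delta)\le K\ell^3\rho,\qquad\text{where}\quad
\rho=\frac{\nu(t_1)-\nu(t_0)+\delta^2\nu(t_1)}{t_1-t_0}
\]
and $K=53e^5$.
\end{theorem}

\begin{proof}
The idea is that the labels of the fullest bins have small entropy, so Lemma \ref{super} applies to them almost as if they had been fixed in advance.

Put $\sigma=\nu(t_1)$. Then $\sigma\ge1-(1-1/m)^m\ge1/2$. For $t\in[t_1,1-\delta]$ write $u=t-t_0$. Lemma \ref{concave} gives
\begin{equation}\label{late}
\nu(t)-\nu(t_0)\le\rho u .
\end{equation}
Let $T(t)$ consist of the $N(t_1)$ fullest bins at time $t$, with ties resolved by label. These bins are nonempty. Let $I(t)$ be their set of labels, and let $g(t)=\E G_{N(t_1)}(t)$. Then $g$ is absolutely continuous, $g(t_1)=0$, and by the observation at the start of this section,
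\begin{equation}\label{gprime}
g'(t)\le \frac{\E R_{I(t)}(t)}{1-t}\qquad\text{for almost every }t.
\end{equation}

\emph{Entropy.} Let $\Phi(x,y)=(x+y)\log(x+y)-x\log x-y\log y$. This function is concave, nondecreasing in each variable, homogeneous of degree one, and at least $\min\{x,y\}$. We use two standard facts. First, $\log\binom{x+y}{x}\le\Phi(x,y)$. Second, a nonnegative integer random variable of mean $y$ has entropy at most $\Phi(1,y)$.

Fix $t$ and set $H=\Phi(\sigma,\rho u)$. By \eqref{late}, each of $N(t_1)-N(t_0)$ and $N(t)-N(t_1)$ has entropy at most $\Phi(1,\rho u)\le2H$. Given these two numbers and $N(t_0)$, there are at most $\binom{N(t)}{N(t_1)}$ possibilities for $I(t)$. By Jensen's inequality, the logarithm of this count has expectation at most $H$. So the conditional entropy of $I(t)$ given $N(t_0)$ is at most $5H$.

\emph{Selection.} Let $\pi(I)=\Pr(I(t)=I\mid N(t_0))$. This is determined by the history up to $t_0$. So for any fixed $z\in(0,1/2]$, Lemma \ref{super} gives
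\[
\E\bigl[\pi(I(t))\,M_{I(t),z}(t_0,t)\bigr]\le\sum_I\E\bigl[\pi(I)\,M_{I,z}(t_0,t)\bigr]\le1 .
\]
By Jensen's inequality,
\[
\E\log M_{I(t),z}(t_0,t)\le\E\log\frac1{\pi(I(t))}\le5H .
\]
(Bounding selection bias by entropy is a known device; see \cite{rz}. Describing a set through the sample that produced it is the idea behind sample compression \cite{lw}.)

At most $\min\{N(t_1),N(t)-N(t_0)\}$ bins of $T(t)$ are opened after $t_0$. So \eqref{Ybound} and \eqref{late} give
\[
\E Y_{I(t)}(t_0,t)\le g(t)+\min\{\sigma,\rho u\}\le g(t)+H.
\]
Since $\log M$ is linear in $R$ and $Y$, we may apply \eqref{rate} to their expectations, with $\xi=5H$. Together with \eqref{gprime}, this gives
\[
g'\le\left(\frac1{zu}+\frac1{2(1-t)}\right)\bigl((z+z^2)g+6H\bigr).
\]
The leading term on the right is $g/u$, with coefficient exactly one. It cancels when we differentiate $g/u$, leaving
\begin{equation}\label{ode}
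\left(\frac gu\right)'\le z\left(\frac1u+\frac1{1-t}\right)\frac gu+\frac{6H}{zu^2}+\frac{3H}{u(1-t)} .
\end{equation}
We derived this separately for each $t$, so $z$ may depend on $t$.

\emph{Integration.} Put $x=\rho u/\sigma$. Then $dx/x=dt/u$, and $x\ge\delta^2$ by the definition of $\rho$. Moreover $H=\rho u\,\varphi(x)$, where
\[
\varphi(x)=\log\left(1+\frac1x\right)+\frac{\log(1+x)}x\le\min\{3\ell,\,2x^{-1/2}\}\qquad\text{for }x\ge\delta^2 .
\]
The second bound uses $\log(1+y)\le\sqrt y$. Choose $z=\ell^{-1}\min\{1,x^{-1/4}\}$, which is at most $1/2$. Integrating over $[t_1,1-\delta]$ and using $\ell\ge2$, we find
\begin{align*}
\int z\left(\frac1u+\frac1{1-t}\right)dt&\le\frac{2\ell+4}{\ell}+1\le5,\\
\int\frac{6H}{zu^2}\,dt&\le6\rho\ell\left(\int_{\delta^2}^1 3\ell\,\frac{dx}x+\int_1^\infty2x^{-5/4}\,dx\right)\le48\rho\ell^3,\\
\int\frac{3H}{u(1-t)}\,dt&\le9\rho\ell^2\le5\rho\ell^3 .
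\end{align*}
Gr\"onwall's inequality applied to \eqref{ode} gives $g/u\le53e^5\rho\ell^3$ at time $1-\delta$. Since $u\le1$, the theorem follows.
\end{proof}

To handle all costs in one run we also need a tail bound. Here constant factors do not matter, and it is enough to stop at time $1/2$. Let $\tau_s$ be the time at which the $s$th bin is opened, with $\tau_s=\infty$ if this never happens.

\begin{theorem}\label{path}
Under any fullest-bin rule and for every integer $s\ge1$, with probability at least $1-2e^{-s}$ we have $G_s(1/2)\le K_1s/\tau_s$.
\end{theorem}

\begin{proof}
If $\tau_s>1/2$ then $G_s(1/2)=0$, so only the event $\tau_s\le1/2$ matters. For $t\ge\tau_s$ put $Z(t)=s+G_s(t)$, so that $Z(\tau_s)=s$. Let $I(t)$ be the set of labels of the $s$ fullest bins. These labels are at most $N(t)\le Z(t)$, and \eqref{Ybound} gives $Y_{I(t)}(0,t)\le Z(t)$.

For each integer $j\ge1$ with $2^{j-1}s\le s+m$, let $z_j=2^{-1-j/2}$. Let $\zeta$ be the first time at which $M_{I,z_j}(0,t)\ge e^{4js}$ for some such $j$ and some $s$-element set $I\subseteq\{1,\dots,2^js\}$. The maximal inequality for nonnegative supermartingales gives
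\[
\Pr(\zeta\le1/2)\le\sum_{j\ge1}(e2^j)^se^{-4js}\le e^{-s}.
\]

Suppose $\tau_s\le t<\min\{\zeta,1/2\}$. Take $j$ with $2^{j-1}s\le Z(t)<2^js$, and write $z=z_j$. By \eqref{rate}, the rate at which $Z$ increases is at most
\[
\frac{R_{I(t)}(t)}{1-t}\le\frac Zt\,(1+z)\left(1+z+\frac{4js}{zZ}\right)\le\frac{q(Z)}t,
\qquad\text{where}\quad q(y)=y\bigl(1+K_2(s/y)^{1/4}\bigr).
\]
The last step holds for a suitable $K_2$ because $4js/(zZ)\le16j2^{-j/2}$ and $s/Z>2^{-j}$.

Now consider
\[
V(t)=\left(\frac{\tau_s}t\right)^{s}\ \prod_{y=s}^{Z(t)-1}\left(1+\frac s{q(y)}\right).
\]
Between jumps it decays at relative rate $s/t$, and its jumps contribute relative drift at most $s/t$. So from time $\tau_s$ until time $\min\{\zeta,1/2\}$ it is a supermartingale started at $1$. Hence, outside an event of probability $2e^{-s}$, either $\tau_s>1/2$ or $V(1/2)\le e^s$.

For $y\ge s$ we have $\log(1+s/q(y))\ge s/y-(K_2+1)(s/y)^{5/4}$. Also $\sum_{y\ge s}(s/y)^{5/4}\le5s$. Thus $V(1/2)\le e^s$ implies
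\[
s\log(2\tau_s)+s\log\frac{Z(1/2)}s-5(K_2+1)s\le s,
\]
which gives the theorem with $K_1=e^{5K_2+6}$.
\end{proof}

\section{Costs of allocations}

We now pass from loads to costs. Suppose that $\nu(t)\le\alpha+\beta t$. Since a bin contributes at most $k$ to $X_k$, we have the trivial bound $\E X_k(1)\le k\alpha+k\beta$. The next theorem removes the factor $k$ from the second term at almost no expense to the first. For $0<\epsilon\le1/2$ write
\[
\Lambda=\Lambda(\epsilon)=K_3\log^4(1/\epsilon),
\]
where $K_3$ is a sufficiently large absolute constant. In particular $\Lambda\ge1$.

\begin{theorem}\label{reduction}
Suppose that, on a given instance, a fullest-bin rule satisfies $\nu(t)\le\alpha+\beta t$ for all $t\in[0,1]$, where $\alpha,\beta\ge0$. Then for every integer $k\ge1$ and every $0<\epsilon\le1/2$,
\[
\E X_k(1)\le(1+\epsilon)k\alpha+\Lambda\beta .
\]
\end{theorem}

\begin{proof}
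We apply Theorem \ref{tail} on a well-chosen short interval. Since $X_k=X_m$ for $k\ge m$, we may assume $k\le m$. Put
\[
\delta=\epsilon/8,\qquad \ell=\log(1/\delta),\qquad h=2K\ell^3/k,\qquad J=\lceil\log_2(1/\delta)\rceil\le2\ell .
\]
Then $h\ge1/m$ and $Jkh\le4K\ell^4$. If $Jh>1/2$ then $k<8K\ell^4$, and the trivial bound suffices. So assume $Jh\le1/2$.

Let $\Delta_j=\alpha+\beta jh-\nu(jh)\ge0$, so that $\Delta_0=\alpha$. There is a $j\in\{1,\dots,J\}$ with
\[
\tfrac12\Delta_{j-1}-\Delta_j\le\delta\alpha .
\]
Indeed, either $\Delta_j\ge\Delta_{j-1}/2$ for some such $j$, or else $\Delta_{J-1}/2\le2^{-J}\alpha$ and $j=J$ works.

Take $t_0=(j-1)h$ and $t_1=jh$. Then $\nu(t_1)-\nu(t_0)\le\beta h+\Delta_{j-1}$ and $K\ell^3/h=k/2$. By Lemma \ref{concave}, then \eqref{split} with $s=N(t_1)$, and then Theorem \ref{tail},
\begin{align*}
(1-\delta)\,\E X_k(1)\le\E X_k(1-\delta)
&\le k\nu(t_1)+\frac k2\bigl(\beta h+\Delta_{j-1}+\delta^2\nu(t_1)\bigr)\\
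&\le k\left(1+\frac{\delta^2}2\right)(\alpha+\beta Jh)+\frac{k\beta h}2+k\left(\frac{\Delta_{j-1}}2-\Delta_j\right)\\
&\le(1+2\delta)k\alpha+8K\ell^4\beta .
\end{align*}
Finally, $(1+2\delta)/(1-\delta)\le1+\epsilon$ and $\ell\le4\log(1/\epsilon)$.
\end{proof}

For GREEDY, the hypothesis is supplied by Pitt's argument \cite{pitt}. Given a set $A$ of bins, let $L(A)$ be the number of balls in the instance that miss $A$.

\begin{lemma}\label{pitt}
Under $\GREEDY$ on an instance of rank at most $d$, we have $\nu(t)\le d|A|+L(A)t$ for every set $A$ of bins.
\end{lemma}

\begin{proof}
Whenever a ball meets $A$ and finds all its options empty, it opens a bin of $A$ with conditional probability at least $1/d$. At most $|A|$ bins of $A$ can be opened, so the expected number of such balls is at most $d|A|$. Every other opening is made by a ball that misses $A$. In expectation, $L(A)t$ of those have arrived by time $t$.
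\end{proof}

Combining the two gives our main result.

\begin{theorem}\label{main}
Run $\GREEDY$ on an instance of rank at most $d$, in random order. For every cost $f$, every allocation of the instance with loads $w_1,\dots,w_n$, and every $0<\epsilon\le1/2$,
\begin{equation}\label{mainineq}
\E\sum_if(b_i(1))\le(1+\epsilon)\,d\sum_if\left(\frac{\Lambda w_i}d\right).
\end{equation}
In particular, for every cost $f$,
\[
\E\sum_if(b_i(1))\le\bigl(d+O(e^{-cd^{1/4}})\bigr)\OPT_f .
\]
\end{theorem}

\begin{proof}
Fix $k$ and let $A=\{i:\Lambda w_i>dk\}$. The given allocation puts every ball that misses $A$ outside $A$, so $L(A)\le\sum_{i\notin A}w_i$. By Lemma \ref{pitt} and Theorem \ref{reduction},
\[
\E X_k(1)\le(1+\epsilon)dk|A|+\Lambda\sum_{i\notin A}w_i\le(1+\epsilon)\,d\sum_i\min\left\{\frac{\Lambda w_i}d,k\right\}.
\]
This is \eqref{mainineq} for $f(x)=\min\{x,k\}$. For $f(x)=x$ the inequality reads $m\le(1+\epsilon)\Lambda m$. The general case follows from \eqref{decomp}.

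Now let $w$ be optimal for $f$. If $d\ge\Lambda(1/2)$, take $\epsilon=\exp(-(d/K_3)^{1/4})$. Then $\Lambda=d$, and the ratio is at most $d+d\epsilon$. For the finitely many smaller $d$, take $\epsilon=1/2$. Concavity gives $df(\Lambda w_i/d)\le\Lambda f(w_i)$, so the ratio is at most the constant $\frac32\Lambda(1/2)$.
\end{proof}

Inequality \eqref{mainineq} has a simple meaning. Up to a constant factor, GREEDY does as well as an optimal allocation in which every bin has been cut into $d$ equal pieces. This describes its worst case for every cost.

\begin{corollary}\label{each}
For every cost $f$ and every $d\ge2$, the competitive ratio of $\GREEDY$ on instances of rank at most $d$, in random order, lies between $\gamma/4$ and $O(\gamma)$, where
\[
\gamma=\sup_{x\in\{1,2,\dots\}}\frac{d\,f(x)}{f(dx)} .
\]
\end{corollary}

\begin{proof}
For every real $y\ge0$ we have $df(y)\le2\gamma f(dy)$. When $y\ge1$ this follows from $f(y)\le2f(\lfloor y\rfloor)$. When $y<1$ it follows from $f(y)=yf(1)$ and $f(dy)\ge yf(d)$. Taking $\epsilon=1/2$ in \eqref{mainineq} and using $f(\Lambda y)\le\Lambda f(y)$, we see that the ratio is at most $3\Lambda(1/2)\gamma$.

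For the lower bound, take $d$ option sets of size $d$ that share one bin $v$ and are otherwise disjoint. Give each set to $x$ balls. Then $\OPT_f\le f(dx)$. With probability $(1-1/d)^d\ge1/4$, the first ball of each of the $d$ kinds goes to a bin other than $v$. All later balls of that kind follow it, and GREEDY pays $df(x)$.
\end{proof}

Table \ref{examples} gives some examples.

\begin{table}[ht]
\caption{Competitive ratio of GREEDY for rank $d\ge2$, in random order}\label{examples}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$f(x)$ for integer $x$&$\min\{x,k\}$&$\log(1+x)$&$x^p,\ 0<p\le1$&$x/\log(e+x)$\\
\hline
ratio&$\Theta(d)$&$\Theta(d)$&$\Theta(d^{1-p})$&$\Theta(\log d)$\\
\hline
\end{tabular}
\end{center}
\end{table}

So far the cost has been hidden from the algorithm but fixed before the run. At the price of a constant factor, it may even be chosen after the allocation is seen.

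\begin{theorem}\label{onerun}
Run $\GREEDY$ on an instance of rank at most $d$, in random order, and let $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, the inequality
\[
\sum_if(b_i(1))\le O(d\lambda)\,\OPT_f
\]
holds for all costs $f$ simultaneously.
\end{theorem}

\begin{proof}
By \eqref{decomp}, it suffices to show that $X_k(1)=O(d\lambda)\OPT_k$ for all $k\le m$. Let $r=\lceil\lambda\rceil+3$. We treat the two halves of the time interval separately.

For each integer $a\ge0$, choose a set $A$ of at most $a$ bins that minimizes $L(A)$, and call the minimum $L_a$. Put $s=16d(a+r)$ and $t^*=\min\{1/2,s/(12L_a)\}$, with $t^*=1/2$ if $L_a=0$. If $\tau_s\le t^*$, then one of the following happens.
\begin{itemize}
\item At least $s/2$ balls that miss $A$ arrive by time $t^*$. Their number is binomial with mean at most $s/12$, so this has probability at most $(e/6)^{s/2}\le e^{-(a+r)}$.
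\item At least $s/2$ bins are opened by balls that meet $A$. Each such ball opens a bin of $A$ with conditional probability at least $1/d$, and at most $a$ of them do so. By the Chernoff bound, this has probability at most $\Pr(\mathrm{Bin}(s/2,1/d)\le a)\le e^{-(a+r)}$.
\end{itemize}
If $\tau_s>t^*$, then either $G_s(1/2)=0$ or $s/\tau_s\le12L_a$. So Theorem \ref{path} gives $G_s(1/2)\le12K_1L_a$, except with probability $4e^{-(a+r)}$. This bound therefore holds for every $a$, except with probability $7e^{-r}$.

Given $k\le m$, let $a$ be the number of bins of load at least $k$ in an allocation attaining $\OPT_k$. Then $ka+L_a\le\OPT_k$, and also $k\le\OPT_k$. By \eqref{split},
\[
X_k(1/2)\le16dk(a+r)+12K_1L_a=O(dr)\,\OPT_k .
\]

For the second half, note that $\sum_I4^{-\max I}=3/2$, where the sum is over all finite sets of labels and $\max\emptyset=0$. By Lemma \ref{super} and Markov's inequality, except with probability $\frac32e^{-r}$ we have
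\[
M_{I,1/2}(0,1/2)=2^{-Y_I(0,1/2)}(3/2)^{R_I(1/2)}\le4^{\max I}e^r\qquad\text{for all }I .
\]
Apply this to the labels $I$ of the bins that have load at least $k$ at time $1/2$. We have $\max I\le N(1/2)\le X_k(1/2)$, and \eqref{Ybound} gives $Y_I(0,1/2)\le X_k(1/2)$. Hence $R_I(1/2)\le6X_k(1/2)+3r$. Only these $R_I(1/2)$ balls can increase $X_k$ later, so
\[
X_k(1)\le7X_k(1/2)+3r=O(dr)\,\OPT_k .
\]
The total probability of failure is less than $9e^{-r}\le e^{-\lambda}$.
\end{proof}

The rank entered these arguments only through the choice among \emph{empty} bins. When option sets are large, that choice can be handed to any set cover algorithm.

\begin{theorem}\label{cover}
Let $\mathcal A$ be an online allocation algorithm that is not told the number of balls. Suppose that on every subinstance of a given instance, in random order, it uses at most $\kappa\,\OPT_1$ bins in expectation, where $\OPT_1$ refers to the subinstance. Consider the rule that simulates $\mathcal A$ on all the balls, copies its choice when every option is empty, and otherwise picks any fullest option. On the given instance in random order, this rule has expected cost $O(\kappa)\OPT_f$ for every cost $f$.
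\end{theorem}

\begin{proof}
This is a fullest-bin rule, and every bin it opens is used by $\mathcal A$. Given the set of balls that arrive by time $t$, their order is uniformly random. For any set $A$ of bins, these balls can be allocated using $A$ together with one further bin for each of them that misses $A$. Thus $\nu(t)\le\kappa|A|+\kappa L(A)t$.

Let $w$ be optimal for $f$, and take $A=\{i:w_i\ge k\}$. Theorem \ref{reduction} with $\epsilon=1/2$ gives $\E X_k(1)=O(\kappa)\sum_i\min\{w_i,k\}$. Now apply \eqref{decomp}, noting that $\kappa\ge1$.
\end{proof}

\begin{corollary}
There is a polynomial-time fullest-bin rule, independent of the cost, whose expected cost in random order is $O(\log mn)\OPT_f$ for every cost $f$ and every instance with $mn\ge2$, of any rank.
\end{corollary}

\begin{proof}
View balls as elements and bins as sets. By \cite[Theorem 1.1]{gkl}, the randomized algorithm \textsc{LearnOrCover} runs in polynomial time and has expected competitive ratio $O(\log mn)$ for online set cover in random order. It does not use the number of elements. Let $\mathcal A$ place each ball in a set that this algorithm has bought and that covers the ball, and apply Theorem \ref{cover}.
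\end{proof}

\section{Limits of online allocation}

This section shows that two features of Theorem \ref{main} cannot be removed by changing the algorithm. Both bounds allow randomness and unlimited computation.

The first is the factor $d$. It is a fact about set cover, and we include a proof only as a benchmark for Theorem \ref{main}. For $d=2$ and worst-case order, see Tang and Zhang \cite{tz} and Lu \cite{lu}. The product construction below is in the spirit of the gadgets used to prove hardness of hypergraph vertex cover \cite{dgkr}.

\begin{theorem}\label{lowerd}
Let $d\ge2$ and $f(x)=\min\{x,1\}$. Every online algorithm has competitive ratio at least $d$ on instances of rank at most $d$, in random order.
\end{theorem}

\begin{proof}
Fix large integers $P$ and $Q$. The bins are the points of $(\mathbb Z/d\mathbb Z)^{J_0}$, where $|J_0|=Q^P$. Let $\mu$ be the uniform measure on the bins. For $r=1,\dots,P$, let $J_r$ be a uniformly random subset of $J_{r-1}$ of size $Q^{P-r}$.

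The option sets of \emph{stage} $r$ are all the sets of $d$ bins whose projection to the coordinates $J_r$ is a coset of the diagonal subgroup $\{(y,\dots,y)\}$. Each of them is given to $W^{P-r}$ balls. Every option set contains a bin that is zero in the single coordinate of $J_P$, so $\OPT_1\le n/d$.

The number of option sets in a stage does not depend on the choice of the $J_r$. We can therefore name a ball by its stage, the lexicographic position of its option set, and a copy number, and order the names independently of the $J_r$. As $W\to\infty$, with probability tending to one, every option set appears before any ball of a later stage. Fix such an order, and fix the algorithm's private randomness.

Let $U_r$ be the set of empty bins just before the first ball of a stage later than $r$. Thus $U_0$ contains all bins, and we take $U_P$ at the end of the run. The set $U_r$ depends only on $J_1,\dots,J_r$ and is contained in $U_{r-1}$. It contains no option set of stage $r$, so its projection to $J_r$ omits a point of every coset. It therefore lies in a set of measure at most $1-1/d$ that is defined by the coordinates $J_r$.

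Let $\psi_J$ be the conditional expectation, under $\mu$, of $\mathbf 1_{U_{r-1}}-\mu(U_{r-1})$ given the coordinates $J$. The previous paragraph and the Cauchy--Schwarz inequality give
\[
\mu(U_r)\le(1-1/d)\,\mu(U_{r-1})+\|\psi_{J_r}\|_2 .
\]
We may generate $J_r$ as a random block of a random partition of $J_{r-1}$ into $Q$ equal blocks. The functions $\psi_J$ for these blocks are projections of a function of norm at most one onto mutually orthogonal subspaces. Their squared norms sum to at most one, so $\E\|\psi_{J_r}\|_2\le Q^{-1/2}$. Iterating,
\[
\E\mu(U_P)\le(1-1/d)^P+dQ^{-1/2}.
\]
Given $\eta>0$, take $P$ and $Q$ large, and then $W$ large. For some fixed choice of the $J_r$, the algorithm then uses at least $(1-\eta)n$ bins in expectation.
\end{proof}

The second feature is the assumption on the order. We saw in Section 2 that GREEDY fails in worst-case order. In fact every algorithm that ignores the cost fails too.

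\begin{theorem}\label{worst}
Let $m$ be sufficiently large. For every online algorithm that is not told the cost, there are a cost $f$ and an ordered sequence of $m$ balls, each with at most two options, on which its expected cost is
\[
\Omega\left(\sqrt{\log m/\log\log m}\right)\OPT_f .
\]
\end{theorem}

\begin{proof}
We repeatedly offer a new bin that one cost requires and another cost penalizes. Let $r$ be the largest integer with $(2r)^{r^2+1}\le m$. The bins are $v_1,\dots,v_r$, $u_1,\dots,u_{r^2}$, and one spare. Put $k_j=(2r)^j$. Stage $j$ consists of $k_j$ balls with options $\{u_j,v_i\}$ for each $i\le r$. The stages before $j$ contain at most $k_j$ balls in all.

Sequence $j$ consists of the first $j$ stages, padded to length $m$ by balls whose only option is the spare bin. Let $p_j$ be the probability that the algorithm uses $u_j$. This is the same in every sequence that contains stage $j$.

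Suppose that $p_j\le1/2$ for some $j$. Take sequence $j$ and the cost $\min\{x,k_j\}$. The algorithm pays at least $rk_j/2$ in expectation. An allocation that sends all of stage $j$ to $u_j$ pays at most $3k_j$.

Otherwise, take sequence $r^2$ and the cost $\min\{x,1\}$. The algorithm pays at least $r^2/2$ in expectation, while $r+1$ bins suffice. In both cases the ratio is at least $r/6$, and $r=\Theta(\sqrt{\log m/\log\log m})$.
\end{proof}

\section{Conclusion}

For option sets of size at most $d$ and a concave cost shared by all bins, the value of knowing the cost depends on the order of arrival. In worst-case order, that knowledge separates ratio $d$ \cite{ky} from an unbounded ratio. In random order, it improves the best guarantee valid for all costs by at most $O(e^{-cd^{1/4}})$, and the fullest-bin rule of \cite{redlich} achieves this without modification.

Several questions remain. We do not know whether GREEDY's ratio over all costs is exactly $d$. The case $d=2$ is the most interesting, since our constants say least there. It would also be useful to allow balls of different weights, or bins whose discounts begin at different volumes. Finally, Theorem \ref{worst} does not determine the best ratio for an unknown cost in worst-case order, as a function of $m$.

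\end{document}
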